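# CONTROLLABILITY OF HETEROGENEOUS NETWORKED SYSTEMS WITH ENERGY INDEPENDENT OF THE NETWORK SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a randomly weighted network of heterogeneous, higher dimensional linear time invariant nodes can be steered with an energy that does not grow with the number $N$ of nodes. Each node is assumed controllable through its own input and its coupling channels together, which is necessary. We define a *margin* by averaging ranks of node-sized matrices over the population. If the margin is negative, no topology gives a controllable network. For finitely many node types in fixed proportions, a positive margin is necessary and sufficient for the following property: every topology of bounded norm, after a Gaussian perturbation of all its weights with arbitrarily small fixed strength, has worst-case control energy bounded independently of $N$ with high probability. The bound then holds for all placements of the nodes at once. Sufficiency extends to nodes sampled from a compact family. For finitely many types it also extends to every regular graph of degree at least a constant times $(\log N)^4$, with randomly placed nodes and independent, centred, bounded, normalized weights.

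## 1. Introduction

Controllability says that a system can be steered between any two states, and it is decided by a rank test (Hautus [12]). For a networked system one wants a test whose size is that of the nodes rather than that of the network. A rank test alone is not enough when the network is large, because the required energy can grow exponentially with the number of nodes per input (Pasqualetti et al. [18], Yan et al. [28]). The natural question is therefore which populations of nodes remain controllable at bounded cost as the network grows.

For identical higher dimensional nodes, Wang et al. [25] characterized controllability by matrix equations. Hao et al. [11] obtained node-sized conditions for diagonalizable topologies, and Xue and Roy [27] identified network-invariant modes as a barrier. For heterogeneous nodes, Zhou [29], Xiang et al. [26] and Thomas et al. [24] gave criteria involving the whole interconnection. Murota and Soma [16] related a network-respecting notion of controllability to quiver semistability. Ajayakumar and George [1] obtained node-sized conditions for heterogeneous nodes by assuming that the transformation which brings the topology to Jordan form commutes with the node dynamics. For a diagonalizable topology, this assumption excludes every link between nodes with different state matrices. None of these criteria bounds the energy. For random topologies with scalar nodes, exact controllability was proved by O'Rourke and Touri [17] and by Luh and O'Rourke [14]. The closest quantitative result is the no-gaps delocalization theorem of Rudelson and Vershynin [20]. Its proof essentially contains our lower bound on the distance to uncontrollability in the case of identical scalar nodes.

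In this paper the commutation assumption of [1] is replaced by randomness of the weights. We obtain a node-sized condition that governs the energy as well as the rank. The nodes may differ in dimension and in their state, coupling and control matrices; different control matrices were proposed as a further problem in [1]. We assume that each node is controllable through its input and coupling channels together, and prove the following.

- A negative margin rules out controllability for every topology (Theorem 4.1).
- For nodes from a compact family and a norm-bounded topology with independent, continuously distributed weights, a positive margin keeps the distance to uncontrollability bounded below, except with exponentially small probability (Theorem 4.2).
- For finitely many types, a positive margin is necessary and sufficient for bounded energy near every bounded topology, in the sense of Gaussian perturbations (Theorem 4.3).
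- For finitely many types and centred random weights, it is also sufficient on every graph of degree at least $c_0(\log N)^4$ whose neighbourhoods all have nearly the same size and composition (Theorem 4.4).

Section 2 collects the results we cite, and Section 3 defines the model and the margin. Section 4 contains the theorems, their proofs and examples. Section 5 concludes.

## 2. Preliminaries

Vectors are rows, except for states and inputs. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\operatorname{sp}$ for the spectrum and $d_H$ for the Hausdorff distance. Put $\underline\sigma(M)=\min_{|\xi|=1}|\xi M|$. For a real pair $(F,G)$ and $T>0$, let

$$\rho=\min_{s\in\mathbb C}\underline\sigma\big([\,sI-F\ \ G\,]\big),\qquad 
\mathcal E_T=\lambda_{\min}\Big(\int_0^Te^{tF}GG^\top e^{tF^\top}dt\Big)^{-1}.$$

Then $\rho$ is the distance to uncontrollability [10], and $\mathcal E_T$ is the worst-case input energy needed to reach a unit state from the origin in time $T$. Controllability is equivalent both to $\rho>0$ and to $\mathcal E_T<\infty$.

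**Lemma 2.1** ([19, Theorem 1.1]). *If a real random vector has independent coordinates with densities at most $b$, then its orthogonal projection onto a $k$-dimensional subspace has density at most $(cb)^k$, where $c$ is an absolute constant.*

The next three lemmas are used only for the necessary part of Theorem 4.3 and for Theorem 4.4. Free standard semicircular and circular elements are taken in a $C^*$-algebra with a faithful trace $\tau$; see [15].

**Lemma 2.2** (Schultz [21]; see also [3]). *Let $\Omega_1,\dots,\Omega_l$ be independent $q\times q$ matrices with independent real $N(0,1/q)$ entries, and let $\mathbf c$ be a free circular $l$-tuple. For every $*$-polynomial $f$ with square matrix coefficients, $\|f(\Omega_1,\dots,\Omega_l)\|\to\|f(\mathbf c)\|$ almost surely as $q\to\infty$. Consequently $\underline\sigma(f(\Omega_1,\dots,\Omega_l))^2\to\min\operatorname{sp}(f(\mathbf c)f(\mathbf c)^*)$.*

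For Hermitian matrices $X_0,J_e$ of order $D\ge2$ and free semicircular elements $x_e$, put

$$X_{\rm free}=X_0\otimes1+\sum_eJ_e\otimes x_e,\qquad \eta(M)=\sum_eJ_eMJ_e .$$

**Lemma 2.3** ([3], [15]). *We have $\|X_{\rm free}-X_0\otimes 1\|\le2\|\eta(I)\|^{1/2}$. The moments $m_l=(\mathrm{id}\otimes\tau)(X_{\rm free}^l)$ determine $\operatorname{sp}X_{\rm free}$ and satisfy*

$$m_0=I,\qquad m_{l+1}=X_0m_l+\sum_{j=0}^{l-1}\eta(m_j)\,m_{l-1-j}.$$

**Lemma 2.4** ([4, Theorems 2.2 and 2.4], [6]). *Suppose that the $J_e$ have disjoint supports, that $|J_e|\le\beta\le(\log D)^{-2}$, and that $\|\eta(I)\|\le R$. Let the $w_e$ be independent with mean $0$ and variance $1$, and either all Gaussian or all bounded by $M$. Then, with probability at least $1-2D^{-2}$,*

$$d_H\Big(\operatorname{sp}\big(X_0+\textstyle\sum_ew_eJ_e\big),\ \operatorname{sp}X_{\rm free}\Big)\le c(R,M)\,\big(\beta\log^2D\big)^{1/3}.$$

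To obtain this form from [4], note that the parameters $v$ and $\sigma_*$ there are at most $\beta$. Take $t=\sqrt{2\log D}$ in the first theorem and $t=3\log D$ in the second.

## 3. Model formulation

Fix the number $r$ of coupling channels. A *node* is a quadruple $\nu=(A,B,H,\Gamma)$ of real matrices of sizes $n\times n$, $n\times m$, $n\times r$ and $r\times n$, where $n,m\ge1$ may depend on $\nu$. A node without external input has $B=0$. Nodes $\nu_1,\dots,\nu_N$ and a topology $C=[c_{ij}]\in\mathbb R^{N\times N}$ define the networked system

$$\dot x_i=A_ix_i+\sum_{j=1}^Nc_{ij}H_i\Gamma_jx_j+B_iu_i,\qquad i=1,\dots,N. \tag{3.1}$$

Its state matrix $F$ has blocks $F_{ij}=\delta_{ij}A_i+c_{ij}H_i\Gamma_j$, and its input matrix is $G=\operatorname{blockdiag}\{B_1,\dots,B_N\}$. The model of [1] is the case $H_i=H$, $\Gamma_i=I$, $B_i=d_iB$.

The nodes come from a *library* $\mathcal L$, which is a compact set of nodes with finitely many sizes $(n,m)$. Throughout we assume:

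**(A)** The pair $(A,[H\ B])$ is controllable for every $\nu\in\mathcal L$.

A node violating (A) makes every network containing it uncontrollable. The *census* of a network is the probability measure $\frac1N\sum_i\delta_{\nu_i}$. Probability measures on $\mathcal L$ carry the weak topology.

For $s\in\mathbb C$ and a complex subspace $Y\subset\mathbb C^r$, define

$$\mathcal N_\nu(s,Y)=\{(\xi,y)\in\mathbb C^n\times Y:\ \xi(sI-A)=y\Gamma,\ \ \xi B=0,\ \ \xi H\in Y\}, \tag{3.2}$$

$$e_\nu(s,Y)=\dim Y-\dim\mathcal N_\nu(s,Y).$$

If the rows of $U_Y$ are a basis of $Y$ and the columns of $V_Y$ are a basis of its annihilator, then

$$e_\nu(s,Y)=\operatorname{rank}\begin{bmatrix}sI-A&HV_Y&B\\ U_Y\Gamma&0&0\end{bmatrix}-n. \tag{3.3}$$

By (A), $\mathcal N_\nu(s,0)=0$ and $e_\nu(s,0)=0$. Let

$$Y^\flat=\operatorname{span}\{\xi H:\ \nu\in\mathcal L,\ (\xi,y)\in\mathcal N_\nu(s,Y)\}\subset Y.$$

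We call $Y$ *recurrent at $s$* if $Y^\flat=Y\ne0$. The **margin** of a probability measure $\mu$ on $\mathcal L$ is

$$\gamma(\mu)=\inf\Big\{\int e_\nu(s,Y)\,d\mu(\nu):\ s\in\mathbb C,\ Y\text{ recurrent at }s\Big\},\qquad \inf\emptyset=+\infty. \tag{3.4}$$

The margin involves neither $N$ nor $C$. For a finite library, the ranks (3.3) take finitely many values. The condition $\gamma(\mu)>0$ is then a finite system of strict linear inequalities in the proportions of the types.

Matrices like (3.3), with subsets of channels in place of subspaces, occur in the fixed mode test of Anderson and Clements [2]. Averaged dimension inequalities over subspaces occur in King's stability condition [13] and in the Brascamp–Lieb finiteness criterion [5].

## 4. Main Results

### 4.1 Controllability in a General Network Topology

For a family $v=(v_i)_{i\le N}$ with $v_i=(\xi_i,y_i)\in\mathbb C^{n_i}\times\mathbb C^r$, write $\xi=(\xi_1,\dots,\xi_N)$. Let $Z$ be the matrix with rows $z_i=\xi_iH_i$, and let $W$ be the matrix with rows $y_i$. Then

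$$\big(\xi(sI-F)\big)_i=\xi_i(sI-A_i)-(C^\top Z)_i\,\Gamma_i . \tag{4.1}$$

We begin with an elementary obstruction.

**Theorem 4.1.** *If $\sum_ie_{\nu_i}(s,Y)=-h<0$, then for every $C$ the left kernel of $[\,sI-F\ \ G\,]$ has dimension at least $h$. In particular, a network whose census has negative margin is uncontrollable for every topology.*

*Proof.* The linear map

$$\Phi(C):\ \bigoplus_i\mathcal N_{\nu_i}(s,Y)\to Y^N,\qquad v\mapsto W-C^\top Z, \tag{4.2}$$

has a kernel of dimension at least $h$. An element of this kernel is determined by its component $\xi$. By (3.2) and (4.1), it satisfies $\xi[\,sI-F\ \ G\,]=0$. ∎

Call a real random $N\times N$ matrix $C$ *$b$-smooth* if the following hold:

- its diagonal is independent of its other entries;
- either the $c_{ij}$ with $i\ne j$ are independent, or $C$ is symmetric and the $c_{ij}$ with $i<j$ are independent;
- each $\sqrt N c_{ij}$ with $i\neq j$ has density at most $b$.

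The means are arbitrary.

To bound $\rho$ from below we use a covering argument, as in [20]. With several channels, $Z$ can have singular values at many scales. Both the covering number and the probability depend on these scales, and the next three lemmas compare them.

Since $C$ is real, we identify $\mathbb C^r$ with $\mathbb R^p$, $p=2r$. From here through Theorem 4.2 we regard $Z$ and $W$ as real $N\times p$ matrices. For a real subspace $Y\subset\mathbb C^r$, formula (3.2) defines a real vector space, and we put $e^{\mathbb R}_\nu(s,Y)=\dim_{\mathbb R}Y-\dim_{\mathbb R}\mathcal N_\nu(s,Y)$.

**Lemma 4.1.** *Let $\gamma(\mu)>0$. If $Y$ is a real subspace and $Y+\mathrm iY$ contains a subspace recurrent at $s$, then $\int e^{\mathbb R}_\nu(s,Y)\,d\mu\ge\gamma(\mu)$.*

*Proof.* First let $V$ be a complex subspace. For $\nu\in\mathcal L$,

$$\mathcal N_\nu(s,V^\flat)=\{(\xi,y)\in\mathcal N_\nu(s,V):y\in V^\flat\}.$$

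This has codimension at most $\dim V-\dim V^\flat$ in $\mathcal N_\nu(s,V)$, so $e_\nu(s,V^\flat)\le e_\nu(s,V)$. The operation $\flat$ preserves inclusions. Iterating it therefore ends at the largest recurrent subspace of $V$, or at $0$ if there is none. Hence $\int e_\nu(s,V)\,d\mu\ge0$ always, and this integral is at least $\gamma(\mu)$ when $V$ contains a recurrent subspace.

Every real subspace $S$ of a complex space satisfies $\dim_{\mathbb R}S=\dim_{\mathbb C}(S+\mathrm iS)+\dim_{\mathbb C}(S\cap\mathrm iS)$. For $S=\mathcal N_\nu(s,Y)$ we have $S+\mathrm iS\subset\mathcal N_\nu(s,Y+\mathrm iY)$ and $S\cap\mathrm iS=\mathcal N_\nu(s,Y\cap\mathrm iY)$. Thus

$$e^{\mathbb R}_\nu(s,Y)\ge e_\nu(s,Y+\mathrm iY)+e_\nu(s,Y\cap\mathrm iY).$$

Integration gives the claim. ∎

**Lemma 4.2.** *Let $C$ be $b$-smooth and $N\ge10p$. Fix $Z,W\in\mathbb R^{N\times p}$ and $a,K,\varepsilon>0$, and put $P=\varepsilon(Z^\top Z+\varepsilon^2I)^{-1/2}$. Then, with $c=c(p,a,b,K)$,*

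$$\mathbb P\big(\|C\|\le K,\ |C^\top Z-W|\le a\varepsilon\big)\le c^N(\det P)^{N-5p}.$$

*Proof.* Condition on the diagonal of $C$. After multiplying $Z$ and $W$ on the right by an orthogonal matrix, we may assume that the columns of $Z$ are $d_lu_l$, where $d_l\ge0$ and $U=[u_1\cdots u_p]$ has orthonormal columns. Put $\pi_l=\varepsilon(d_l^2+\varepsilon^2)^{-1/2}$, so that $\det P=\prod_l\pi_l$. On the event in question, $C^\top u_l$ lies in a fixed ball of radius $\min(K,a\varepsilon/d_l)\le c\pi_l$.

At most $4p$ rows $U_i$ of $U$ have $|U_i|^2>1/4$. Choose a subspace $\mathcal V\subset\mathbb R^N$ of dimension $N'=N-5p$ whose elements vanish at these indices and are orthogonal to all $u_l$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then $\Pi C^\top U\in\mathcal V^p$ is an affine function of the independent entries of $C$. Call its linear part $\Lambda$, and let $V\in\mathcal V^p$ have rows $V_i$.

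In the directed case, $\Lambda^*V$ has entries $V_i\cdot U_j$ for $i\ne j$, so

$$|\Lambda^*V|^2=|V|^2-\sum_i(V_i\cdot U_i)^2\ge\tfrac34|V|^2 .$$

In the symmetric case, $\Lambda^*V$ consists of the entries of $VU^\top+UV^\top$ above the diagonal. Since $U^\top V=0$,

$$|\Lambda^*V|^2=\tfrac12\Big(2|V|^2-4\sum_i(V_i\cdot U_i)^2\Big)\ge\tfrac12|V|^2 .$$

In both cases $\Lambda$ is an orthogonal projection of rank $pN'$ followed by an isomorphism whose singular values are at least $1/\sqrt2$. By Lemma 2.1, $\Pi C^\top U$ has density at most $(c\sqrt N)^{pN'}$. The event confines it to a product of balls of volume at most $\prod_l(c\pi_l/\sqrt N)^{N'}$. Multiplying these bounds proves the lemma. ∎

Fix $K$, and fix $R$ such that $\|F\|,\|G\|\le R$ for all networks from $\mathcal L$ with $\|C\|\le K$. For $0<\varepsilon<1$, call $(s,v)$ an *$\varepsilon$-candidate* if

$$|s|\le R+1,\qquad|\xi|=1,\qquad W^\top W\preceq K^2Z^\top Z,\qquad\sum_i\Delta_{\nu_i}(s;v_i)\le\varepsilon^2, \tag{4.3}$$

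where

$$\Delta_\nu(s;\xi,y)=|\xi(sI-A)-y\Gamma|^2+|\xi B|^2 .$$

This notion does not involve $C$. Both $|v|$ and $\Sigma=Z^\top Z$ are bounded in terms of $\mathcal L$ and $K$. To a candidate we attach the matrix $P=\varepsilon(\Sigma+\varepsilon^2I)^{-1/2}$ and the real quadratic forms

$$Q_\nu(\xi,y)=\Delta_\nu(s;\xi,y)+|(\xi H)P|^2+|yP|^2+\varepsilon^2(|\xi|^2+|y|^2),\qquad\nu\in\mathcal L .$$

The eigenvalues of $P$ lie in $[\varepsilon/c,1]$ and those of $Q_\nu$ lie in $[\varepsilon^2,c]$, where $c=c(\mathcal L,K)$.

The next lemma is the main step. The idea of reading a determinant inequality from flags of subspaces comes from Brascamp–Lieb theory [5].

**Lemma 4.3.** *Let $0<\gamma'<\gamma(\mu)$. There are $\varepsilon_0>0$ and a neighbourhood $\mathcal O$ of $\mu$ such that, for every network with census in $\mathcal O$, every $\varepsilon\le\varepsilon_0$ and every $\varepsilon$-candidate,*

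$$\prod_{i=1}^N\frac{\det P}{\sqrt{\det Q_{\nu_i}}}\le\varepsilon^{\gamma'N}.$$

*Proof.* Suppose not. Then there are $\varepsilon_k\to0$, networks with censuses $\mu_k\to\mu$, and $\varepsilon_k$-candidates with data $s_k,\Sigma_k,P_k,Q_{k,\nu}$ such that

$$\int\phi_k\,d\mu_k<\gamma',\qquad\text{where}\quad\phi_k(\nu)=\frac{\log\big(\det P_k/\sqrt{\det Q_{k,\nu}}\big)}{\log\varepsilon_k}. \tag{4.4}$$

The functions $\phi_k$ are continuous and uniformly bounded. Let $f_{k,1},\dots,f_{k,p}$ be orthonormal eigenvectors of $P_k$, with eigenvalues $\varepsilon_k^{\theta_{k,l}}$. Passing to a subsequence, assume that

$$s_k\to s,\qquad\Sigma_k\to\Sigma,\qquad f_{k,l}\to f_l,\qquad\theta_{k,l}\to\theta_l\in[0,1].$$

Let $Y_*$ be the real row space of $\Sigma$. For $0<t<1$, put $Y_t=\operatorname{span}_{\mathbb R}\{f_l:\theta_l\ge t\}$. An eigenvalue of $\Sigma_k$ with a positive limit gives $\theta_l=1$, so $Y_*\subset Y_t$.

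*Step 1: $Y_*+\mathrm iY_*$ is recurrent at $s$.* For the $k$-th candidate, form the measure

$$\omega_k=\sum_{i:\,v_i\ne0}|v_i|^2\,\delta_{(\nu_i,\ v_i/|v_i|)}$$

on the compact space of pairs consisting of a node and a unit vector $(\xi,y)$. The total masses are bounded and at least $1$, so a subsequence converges weakly to some $\omega\ne0$. Write $z=\xi H$. Then (4.3) gives

$$\int\Delta_\nu(s;\xi,y)\,d\omega=0,\qquad\int z^\top z\,d\omega=\Sigma,\qquad\int y^\top y\,d\omega\preceq K^2\Sigma .$$

Hence $(\xi,y)\in\mathcal N_\nu(s,Y_*)$ on the support of $\omega$, and the vectors $z$ occurring there span $Y_*$. Since $\mathcal N_\nu(s,0)=0$, we have $Y_*\ne0$. This proves the assertion. By Lemma 4.1,

$$\int e^{\mathbb R}_\nu(s,Y_t)\,d\mu\ge\gamma(\mu)\qquad(0<t<1). \tag{4.5}$$

*Step 2: whenever $\nu^{(k)}\to\nu$ in $\mathcal L$,*

$$\liminf_k\phi_k(\nu^{(k)})\ge\int_0^1e^{\mathbb R}_\nu(s,Y_t)\,dt. \tag{4.6}$$

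Let $g_{k,j}$ be orthonormal eigenvectors of $Q_{k,\nu^{(k)}}$, with eigenvalues $\varepsilon_k^{2\tau_{k,j}}$. Take a subsequence that realizes the lower limit and along which $g_{k,j}\to g_j$ and $\tau_{k,j}\to\tau_j\in[0,1]$. The lower limit then equals $\sum_l\theta_l-\sum_j\tau_j$.

Suppose that $\tau_j\ge t>0$, and write $g_{k,j}=(\xi^{(k)},y^{(k)})$. The first term of the form gives $\Delta_\nu(s;g_j)=0$ in the limit. For each $l$ with $\theta_l<t$, the next two terms give

$$|(\xi^{(k)}H^{(k)})\cdot f_{k,l}|+|y^{(k)}\cdot f_{k,l}|\le2\,\varepsilon_k^{\tau_{k,j}-\theta_{k,l}}\to0 .$$

Thus $g_j\in\mathcal N_\nu(s,Y_t)$. The $g_j$ are orthonormal, so

$$\sum_j\tau_j=\int_0^1\#\{j:\tau_j\ge t\}\,dt\le\int_0^1\dim_{\mathbb R}\mathcal N_\nu(s,Y_t)\,dt .$$

Since $\sum_l\theta_l=\int_0^1\dim_{\mathbb R}Y_t\,dt$, this proves (4.6).

*Step 3.* By Skorokhod's theorem, there are random nodes with laws $\mu_k$ that converge almost surely to a random node with law $\mu$. Fatou's lemma, (4.6) and (4.5) give $\liminf_k\int\phi_k\,d\mu_k\ge\gamma(\mu)$. This contradicts (4.4). ∎

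**Theorem 4.2.** *Let $\mathcal L$ be a compact library satisfying (A), let $0<\gamma<\gamma(\mu)$, and let $b,K>0$. There are $N_0$, $\varepsilon_0>0$ and a neighbourhood $\mathcal O$ of $\mu$ with the following property. For any $N\ge N_0$ nodes with census in $\mathcal O$ and any $b$-smooth topology $C$,*

$$\mathbb P\big(\rho<\varepsilon,\ \|C\|\le K\big)\le\varepsilon^{\gamma N}\qquad\text{for all }0<\varepsilon\le\varepsilon_0 .$$

*Proof.* Choose $\gamma<\gamma'<\gamma(\mu)$ and apply Lemma 4.3. Below, $c$ denotes constants depending only on $\mathcal L$, $b$ and $K$. If $\rho<\varepsilon$ and $\|C\|\le K$, then by (4.1) some $\varepsilon$-candidate satisfies $W=C^\top Z$.

Divide the candidates into at most $(c/\varepsilon)^c$ classes, so that within each class $s$ varies by at most $\varepsilon$ and $\Sigma$ varies by at most $\varepsilon^2/2$ in norm. Fix a class and one of its members, with data $s,\Sigma,P,Q_\nu$. Every member $(s',v')$ of the class satisfies

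$$|Z'P|^2=\varepsilon^2\operatorname{tr}\big(\Sigma'(\Sigma+\varepsilon^2I)^{-1}\big)\le p\varepsilon^2,\qquad|W'P|^2\le K^2p\varepsilon^2 .$$

Together with (4.3), this gives $\sum_iQ_{\nu_i}(v_i')\le c\varepsilon^2$.

Choose a maximal $\varepsilon$-separated set among these vectors $v'$. The balls of radius $\varepsilon/2$ around its points are disjoint. Since $Q_\nu\le c|\cdot|^2$, they lie in an ellipsoid $\{\sum_iQ_{\nu_i}\le c\varepsilon^2\}$. The ambient dimension is at most $cN$, so comparison of volumes bounds the number of points by

$$c^N\prod_i(\det Q_{\nu_i})^{-1/2}.$$

If some member of the class satisfies $W=C^\top Z$ and $\|C\|\le K$, then one of the chosen points satisfies $|C^\top Z'-W'|\le c\varepsilon$. We have $\Sigma'+\varepsilon^2I\succeq\frac12(\Sigma+\varepsilon^2I)$ and $\det P\ge(\varepsilon/c)^p$. By Lemma 4.2, each chosen point therefore contributes a probability of at most $c^N\varepsilon^{-c}(\det P)^N$.

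Summing over points and classes, and using Lemma 4.3, gives the bound $c^N\varepsilon^{\gamma'N-c}$. This is at most $\varepsilon^{\gamma N}$ once $N_0$ is large and $\varepsilon_0$ is small. ∎

To pass from $\rho$ to the energy we need an estimate that is independent of the dimension and does not require $F$ to be normal. It is a uniform version of the Hautus test for bounded operators [23]. We give a proof by a cutoff and Plancherel argument of the kind used in [7].

**Lemma 4.4.** *Let $\|F\|,\|G\|\le R$ and $T>0$. If $\rho\ge\varepsilon>0$, then $\mathcal E_T\le E(R,T,\varepsilon)$. Conversely, $\mathcal E_T\ge c(R,T)\rho^{-2}$ with $c(R,T)>0$. Neither constant depends on the dimensions.*

*Proof.* Let $|\xi|=1$, $\xi(t)=\xi e^{tF}$ and $\ell=\max(1,16e^{2+3R}\varepsilon^{-2})$. Let $t_0$ maximize $|\xi(t)|e^{-t^2/\ell^2}$ over $\mathbb R$. Comparison with $t=0$ gives $|t_0|\le R\ell^2$ and $|\xi(t_0)|\ge1$. Put

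$$\alpha=2t_0/\ell^2,\qquad g(t)=e^{-\alpha t}\,\xi(t_0+t)/|\xi(t_0)| .$$

Then $|\alpha|\le2R$ and $e^{-3R|t|}\le|g(t)|\le e^{t^2/\ell^2}$.

Let $\chi(t)=(1-|t|/\ell)_+$ and $h=\chi g$, so that $h'+h(\alpha I-F)=\chi'g$. Apply $\rho\ge\varepsilon$ to the Fourier transform of $h$ on the line $\operatorname{Re}s=\alpha$. Plancherel's theorem gives

$$\tfrac14\varepsilon^2e^{-3R}\le\varepsilon^2\!\int|h|^2\le\int|\chi'g|^2+\int|hG|^2\le\frac{2e^2}{\ell}+\int_{-\ell}^{\ell}|gG|^2 .$$

Hence $\psi(t)=|\xi(t)G|^2$ satisfies $\int_{-T_0}^{T_0}\psi\ge\delta$, where $T_0=R\ell^2+\ell$ and $\delta=\frac18\varepsilon^2e^{-3R-4R\ell}$.

The function $\psi(t)=\xi e^{tF}GG^\top e^{tF^\top}\xi^*$ is entire, nonnegative on $\mathbb R$, and bounded by $R^2e^{2R|t|}$. By Montel's theorem, the entire functions with these properties and with $\int_{-T_0}^{T_0}\psi\ge\delta$ form a compact set. The functional $\int_0^T\psi$ is continuous and positive on this set, so it has a positive minimum. This proves the first claim.

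For the converse, let $s$ and a unit vector $\xi$ attain $\rho$. Then $\rho\le R$ and $|s|\le2R$. Duhamel's formula gives $|\xi e^{tF}-e^{st}\xi|\le c\rho$ on $[0,T]$, and hence $|\xi e^{tF}G|\le c\rho$ there. ∎

We can now prove the necessary and sufficient condition. Let $\Omega$ be an $N\times N$ matrix with independent real $N(0,1/N)$ entries. Recall that $\mathbb P(\|\Omega\|>3)\le e^{-N/2}$ [8].

**Theorem 4.3.** *Let $\mathcal L$ be a finite library satisfying (A), and let $\mu$ give a positive rational mass to each of its nodes. Fix $\sigma>0$ and $T>0$. Then $\gamma(\mu)>0$ if and only if the following holds.*

**(U)** *For every $K$ there is $E<\infty$ such that, along every sequence of networks with $N\to\infty$, census $\mu$ and topology $C=C_0+\sigma\Omega$, where $C_0$ is deterministic and $\|C_0\|\le K$, we have $\mathbb P(\mathcal E_T\le E)\to1$.*

*More precisely:*

1. *If $\gamma(\mu)>0$, then for large $N$ and each such $C_0$, with probability at least $1-2e^{-N/2}$, the bound $\mathcal E_T\le E$ holds simultaneously for all placements of nodes with census $\mu$.*
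2. *If $\gamma(\mu)\le0$, then for some $K$ there is such a sequence along which $\mathcal E_T\to\infty$ in probability.*

*Proof.* **(Necessary part)** Theorem 4.1 covers the case $\gamma(\mu)<0$, so let $\gamma(\mu)=0$. Since $\mathcal L$ is finite, the infimum (3.4) is attained at some $s$ and some recurrent $Y$. For every network with census $\mu$, the map $\Phi(C)$ of (4.2) is then represented, in orthonormal bases, by a square matrix. It is defined for complex $C$ as well.

Take $N_1$ nodes with census $\mu$ and with at least $2r$ copies of each type. Since $Y$ is recurrent, we can choose $v_i\in\mathcal N_{\nu_i}(s,Y)$ so that the $z_i$ span $Y$ over $\mathbb R$. Each $y_i$ lies in $Y$, so $W=C_1^\top Z$ for some real matrix $C_1$. Thus $\Phi(C_1)$ is singular.

Replace each node by $q$ copies, and put $N=N_1q$ and $C_0=C_1\otimes I_q$. Then $\|C_0\|=\|C_1\|$ and $\Phi(C_0)$ is singular. Let $\Omega'$ be an independent copy of $\Omega$, and define

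$$f_q(t)=\underline\sigma\big(\Phi(C_0+t_1\Omega+t_2\Omega')\big),\qquad t\in\mathbb C^2,\quad|t|=\sigma .$$

The polynomial $t\mapsto\det\Phi(C_0+t_1\Omega+t_2\Omega')$ vanishes at the origin. It therefore has a zero on the sphere $|t|=\sigma$, since otherwise its reciprocal would extend to the ball by Hartogs' theorem. Hence $\min f_q=0$ for every $q$.

The matrix defining $f_q(t)$ is a fixed linear pencil in the $q\times q$ blocks of $\Omega^\top$ and $\Omega'^\top$. If $(\mathbf c,\mathbf c')$ is a free circular system, then so is $(t_1\mathbf c+t_2\mathbf c')/|t|$. By Lemma 2.2, $f_q(t)$ converges almost surely to a constant that is the same for all $t$ on the sphere. Almost surely the $f_q$ are uniformly Lipschitz, so the convergence is uniform. The constant must therefore be $0$.

Take $t=(\sigma,0)$. For $C=C_0+\sigma\Omega$ we obtain unit vectors $v\in\bigoplus_i\mathcal N_{\nu_i}(s,Y)$ with $|W-C^\top Z|\to0$. Since $|W|\le c|\xi|+o(1)$, the norm $|\xi|$ stays bounded below. By (4.1), $\rho\to0$, and Lemma 4.4 gives $\mathcal E_T\to\infty$.

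**(Sufficiency part)** The matrix $C_0+\sigma\Omega$ is $\sigma^{-1}$-smooth. Fix $0<\gamma<\gamma(\mu)$ and apply Theorem 4.2 with the norm bound $K+3\sigma$. Choose $\varepsilon\le\varepsilon_0$ with $|\mathcal L|\,\varepsilon^\gamma\le e^{-1/2}$. There are at most $|\mathcal L|^N$ placements. Hence, with probability at least $1-2e^{-N/2}$, we have $\|C\|\le K+3\sigma$ and $\rho\ge\varepsilon$ for all of them. Lemma 4.4 completes the proof. ∎

The nodes may also all be different.

**Corollary 1.** *Let $\mathcal L$ be compact and satisfy (A), and let $\gamma(\mu)>0$. Draw the nodes independently from $\mu$. Let $C$ be $b$-smooth and independent of the nodes, with $\mathbb P(\|C\|\le K)\to1$ for fixed $b$ and $K$. Then for each $T>0$ there is $E<\infty$ with $\mathbb P(\mathcal E_T\le E)\to1$.*

*Proof.* The census converges to $\mu$ in probability. Apply Theorem 4.2 conditionally on the nodes, and then Lemma 4.4. ∎

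The following examples show how the margin is computed.

**Example 1.** Let $r=1$ and

$$A=\begin{bmatrix}0&0\\1&\lambda\end{bmatrix},\qquad B=\begin{bmatrix}d\\0\end{bmatrix},\qquad H=\begin{bmatrix}1\\0\end{bmatrix},\qquad\Gamma=\begin{bmatrix}1&0\end{bmatrix},$$

where $\lambda\in[-2,-1]$ and $d\in\{0,1\}$. Assumption (A) holds. The subspace $Y=\mathbb C$ is recurrent at every $s$, as shown by $d=0$, $\xi=(1,0)$, $y=s$. Formula (3.3) gives $e_\nu(s,\mathbb C)=d-\mathbf 1_{\{s=\lambda\}}$. If $\alpha$ is the fraction of actuated nodes, then

$$\gamma(\mu)=\alpha-\max_s\mu\{\lambda=s\}.$$

With $k$ equally frequent values of $\lambda$, no topology is controllable when $\alpha<1/k$, and the energy bounds above apply when $\alpha>1/k$. If $\lambda$ has no atoms, Corollary 1 applies for every $\alpha>0$.

**Example 2.** Let $r=1$, $A=\operatorname{diag}\{0,\lambda\}$ with $\lambda\in\{-1,-2\}$, $B=[1\ 0]^\top$, $H=[0\ 1]^\top$ and $\Gamma=[1\ 0]$. No node is controllable by itself. The subspace $\mathbb C$ is recurrent exactly at $s=-1$ and $s=-2$, and $e_\nu(s,\mathbb C)=\mathbf 1_{\{s\ne\lambda\}}$. The margin is therefore the smaller of the two proportions.

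If only one type is present, (4.1) gives $\rho\le\underline\sigma(C)$. For $C=\Omega$ this is of order $1/N$ [9], so the energy is at least of order $N^2$. With any fixed positive proportion of each type, the energy is bounded with high probability.

For full state coupling the condition takes a familiar form.

**Corollary 2.** *In Theorem 4.3, suppose that $H=\Gamma=I_n$ for all nodes. Then (U) holds if and only if $\mathbb R^n$ is the only subspace that contains the ranges of all the matrices $B$ and is invariant under all the matrices $A$ of the library.*

*Proof.* Here $\mathcal N_\nu(s,Y)\cong\{\xi\in Y:\xi A\in Y,\ \xi B=0\}$. So $e_\nu(s,Y)\ge0$, with equality exactly when $YA\subset Y$ and $YB=0$. A nonzero $Y$ with equality for all $\nu$ is recurrent. Hence $\gamma(\mu)>0$ if and only if no such $Y$ exists. Pass to annihilators, and note that the invariant subspace generated by the ranges of the matrices $B$ has a real basis. ∎

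This is the controllability condition for the switched system whose modes are the pairs $(A,B)$ of the library [22].

**Example 3.** Let $n=3$, $H=\Gamma=I$ and $B=[1\ 0\ 0]^\top$. Let the two state matrices be the matrix units $E_{21}$ and $E_{32}$. A network of either type alone is uncontrollable for every topology, because the input never reaches the third coordinates. Every mixture in fixed positive proportions, with any fixed positive fraction of actuated nodes, satisfies (U).

### 4.2 Controllability in Special Network Topologies

So far every pair of nodes has been linked. We now prescribe the graph and allow discrete weights, such as random signs. No expansion or connectivity of the graph is required.

**Theorem 4.4.** *Let $\mathcal L$ be finite and satisfy (A). Let $\mu$ give positive mass to each node, with $\gamma(\mu)>0$, and fix $\sigma,M,T>0$. There are $\delta,c_0,N_0,E>0$ with the following property.*

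*Take a directed or undirected graph without loops on $N\ge N_0$ vertices, and let $d\ge c_0(\log N)^4$. Place the nodes so that, for every vertex and every $\nu\in\mathcal L$, the numbers of in-neighbours and of out-neighbours of type $\nu$ are both within $\delta d$ of $\mu(\nu)d$. Give each edge $e$ the weight $\sigma w_e/\sqrt d$, where the $w_e$ are independent with mean $0$, variance $1$ and $|w_e|\le M$. Then $\mathcal E_T\le E$ with probability at least $1-1/N$.*

*Proof.* We compare the network with a dense Gaussian one. The constants $c$ do not depend on $\delta$, $c_0$, $N$ or $s$.

Let $V_a$ be the set of vertices of type $a$, and put $\pi_a=|V_a|/N$. Counting the arcs that leave $V_a$ in two ways gives $|\pi_a-\mu(a)|\le c\delta$. The variance profile $S_{ij}=\mathbb Ec_{ij}^2$ therefore satisfies

$$\Big|\sum_{j\in V_a}S_{ij}-\sigma^2\pi_a\Big|\le c\delta,\qquad\Big|\sum_{j\in V_a}S_{ji}-\sigma^2\pi_a\Big|\le c\delta\qquad\text{for all }i,a. \tag{4.7}$$

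Let $C^0$ have zero diagonal and independent $N(0,\sigma^2/N)$ entries off the diagonal, subject to symmetry in the undirected case. Its profile $S^0$ also satisfies (4.7) when $N\ge1/\delta$.

*Step 1: a Hermitian matrix.* For fixed $s$, put $L=[\,sI-F\ \ G\,]$ and

$$X=\begin{bmatrix}0&L\\L^*&I\end{bmatrix}.$$

The singular value decomposition gives

$$\operatorname{dist}(0,\operatorname{sp}X)=\min\Big\{1,\ \tfrac12\big(\sqrt{1+4\underline\sigma(L)^2}-1\big)\Big\}. \tag{4.8}$$

After grouping coordinates by vertex, we can write $X=X_0+\sum_{i,j}c_{ij}(\Lambda_{ij}+\Lambda_{ij}^*)$. Here $\Lambda_{ij}$ vanishes outside block $(i,j)$, and that block depends only on the types of $i$ and $j$. The matrix $X_0$ lies in the algebra $\mathcal D$ of block diagonal matrices whose $i$-th block depends only on the type of $i$.

For any nonnegative profile $S$, symmetric in the undirected case, define

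$$X_S=X_0\otimes1+\sum_{i,j}\sqrt{S_{ij}}\,\big(\Lambda_{ij}\otimes x_{ij}+\Lambda_{ij}^*\otimes x_{ij}^*\big).$$

In the directed case the $x_{ij}$ are free, semicircular for $i\ne j$ and circular for $i=j$. In the undirected case $x_{ij}=x_{ji}$, and the elements with $i\le j$ are free and semicircular. For our two profiles, whose diagonals vanish, $X_S$ is the operator $X_{\rm free}$ of Lemma 2.4.

*Step 2: balanced profiles have the same spectrum.* Call $S$ *$\kappa$-balanced* if both sums in (4.7) equal $\kappa\pi_a$ for all $i$ and $a$. On a block diagonal matrix $Q$, the covariance map of $X_S$ is

$$\eta(Q)=\sum_{i,j}S_{ij}\big(\Lambda_{ij}Q\Lambda_{ij}^*+\Lambda_{ij}^*Q\Lambda_{ij}\big)$$

in the directed case. In the undirected case it is

$$\eta(Q)=\sum_{i,j}S_{ij}\,\Theta_{ij}Q\Theta_{ij}^*,\qquad\Theta_{ij}=\Lambda_{ij}+\Lambda_{ji}^* .$$

If $S$ is $\kappa$-balanced, then $\eta$ maps $\mathcal D$ into itself, and its restriction to $\mathcal D$ does not depend on $S$. By Lemma 2.3, all $\kappa$-balanced profiles give the same moments and the same spectrum.

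*Step 3: completing a profile.* Choose $\kappa=\sigma^2+c\delta$ so that, for both of our profiles, the deficits

$$\alpha_i^{a'}=\kappa\pi_{a'}-\sum_{j\in V_{a'}}S_{ij},\qquad\beta_j^a=\kappa\pi_a-\sum_{i\in V_a}S_{ij}$$

are nonnegative. They are $O(\delta)$. Since $|V_a|\pi_{a'}=|V_{a'}|\pi_a$, the sums $\sum_{i\in V_a}\alpha_i^{a'}$ and $\sum_{j\in V_{a'}}\beta_j^a$ have a common value $h_{aa'}$. For $i\in V_a$ and $j\in V_{a'}$, put $S'_{ij}=\alpha_i^{a'}\beta_j^a/h_{aa'}$, or $0$ if $h_{aa'}=0$.

Then $S+S'$ is $\kappa$-balanced, and $S'$ is symmetric whenever $S$ is. The row and column sums of $S'$ are $O(\delta)$. The operator $X_{S+S'}$ has the same moments as the sum of $X_S$ and a free copy of $X_{S'}-X_0\otimes1$. By Lemma 2.3, the latter has norm at most $c\sqrt\delta$. Applying this to $S$ and to $S^0$, and using Step 2, we get

$$d_H(\operatorname{sp}X_S,\ \operatorname{sp}X_{S^0})\le c\sqrt\delta. \tag{4.9}$$

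*Step 4: transferring the gap.* For small $\delta$ and large $N$, Theorem 4.2 shows that the network with topology $C^0$ has $\rho\ge\varepsilon$ with probability at least $1/2$. Here $\varepsilon>0$ depends only on $\mathcal L$, $\mu$ and $\sigma$. By (4.8), its matrix $X$ then has no spectrum in a fixed interval $(-4g,4g)$, for every $s$.

Lemma 2.4, with $\beta=c/\sqrt N$, shows that the deterministic set $\operatorname{sp}X_{S^0}$ misses $(-3g,3g)$ for large $N$. By (4.9), $\operatorname{sp}X_S$ misses $(-2g,2g)$ when $\delta$ is small enough.

Now apply Lemma 2.4 to the given network, with $\beta=c/\sqrt d$. The error is at most $c\,c_0^{-1/6}$, which is less than $g$ for large $c_0$. For each fixed $s$, (4.8) therefore gives $\underline\sigma(L)\ge\sqrt g$ with probability at least $1-2N^{-2}$.

At $s=0$, the same spectral estimate and Lemma 2.3 give $\|F\|,\|G\|\le R$ for a constant $R$. Then $\underline\sigma(L)\ge1$ for $|s|\ge R+1$. The function $s\mapsto\underline\sigma(L)$ is $1$-Lipschitz. A union bound over a $\sqrt g/2$-net of the disc $|s|\le R+1$ now gives $\rho\ge\sqrt g/2$ with probability at least $1-1/N$ for large $N$. Lemma 4.4 finishes the proof. ∎

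**Corollary 3.** *Let the library, $\mu$ and the weights be as in Theorem 4.4. Take any $d$-regular graph with $d\ge c_0(\log N)^4$, and draw the nodes from $\mu$ independently of one another and of the weights. For large $N$, we have $\mathcal E_T\le E$ with probability at least $1-2/N$.*

*Proof.* By Hoeffding's inequality, the neighbourhood condition fails with probability at most $4|\mathcal L|Ne^{-2\delta^2d}\le1/N$. ∎

**Remark 4.1.** The weights cannot be scaled down further if some node $i$ has no input. Testing $\rho$ on a left eigenvector of $A_i$ gives $\rho\le c(\sum_jc_{ij}^2)^{1/2}$. The degree in Corollary 3 must also grow when unactuated nodes have positive mass. Indeed, take a disjoint union of cliques whose size is a small multiple of $\log N$. With high probability one of them receives no input.

## 5. Conclusion and future work

The margin (3.4) is computed from the nodes and their proportions alone. When it is negative, no topology is controllable. When it is positive, the randomly weighted networks of Section 4 are controllable with energy independent of their size. For finitely many types and Gaussian perturbations of bounded topologies, positivity is also necessary.

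The results have limits. The margin does not decide controllability for a single prescribed weight matrix unless it is negative. At zero margin, Theorem 4.3 gives unbounded energy for some nominal topologies and makes no claim about the others. The constants come from compactness arguments and are not explicit. It remains open how the energy grows as the margin tends to zero, and whether chosen weights can achieve the conclusion of Theorem 4.4 on every graph of large constant degree that satisfies the neighbourhood condition. Laplacian coupling and delays are not treated here.
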